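\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\T{\mathcal T}
\def\C{\mathcal C}
\def\G{\mathcal G}
\def\X{\mathcal X}
\def\A{\mathcal A}
\def\M{\mathcal M}
\def\Reg{\mathrm{Reg}}
\def\Mean{\mathsf{Mean}}
\def\SVD{\mathsf{SVD}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}

\begin{document}

\title{Online Tensor Learning under Drift: Long Memory, Computational Thresholds and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank tensor of order $m$ and side $d$ can be learned online from about $d$ observations once a warm start is available. Finding the warm start in polynomial time is believed to take about $d^{m/2}$. When the tensor drifts, observations expire, and this gap decides whether tracking can begin at all. We determine the gap when the Tucker factors are stationary Gaussian processes with Hurst index $H$ and move by a constant amount in every round. The threshold is $d^{\gamma}$ observations per round. The exponent $\gamma$ equals $m/2$ for $H\le 3/4$, decreases along an explicit rational curve, and equals $1$ for $H\ge 1-1/(2m)$. Sufficiently long memory therefore removes the statistical--computational gap in the sampling rate. Above the threshold, a polynomial-time algorithm with shrinking windows acquires the tensor from a cold start, in denoising, regression and completion. For denoising and standardized Gaussian regression we prove matching lower bounds. Below the threshold, low-degree polynomials do asymptotically no better than predicting zero, even after superpolynomially many rounds. Above it, the acquisition time of the algorithm matches a low-degree lower bound in the exponent, and its subsequent regret is optimal up to a constant among all learners.
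\end{abstract}

\section{Introduction}

Tensor data often arrive as a stream from a system that changes while it is being observed. Examples include user preferences, traffic flows and maps of the ionosphere. Low-rank models reduce the number of unknowns in an order-$m$ tensor of side $d$ from $d^m$ to $O(d)$. One would hope that $O(d)$ observations suffice for each unit of change.

For a fixed tensor with $m\ge3$, computation stands in the way. About $d$ noisy observations identify the tensor, whereas the standard efficient methods need about $d^{m/2}$ \cite{MR,ZX,BM,XY,LZ}. Lower bounds against low-degree polynomials support the belief that this gap is intrinsic \cite{LZ,KMW,FS}. Li, Cai, Chen and Xia \cite{LCCX} showed that the whole cost lies in initialization. Their online Riemannian gradient descent (oRGrad) needs only $\tilde O(d)$ observations from a warm start, even for completion, and it attains logarithmic regret with a decreasing step size. Their initialization takes $\tilde O(d^{m/2})$ observations.

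Drift is a main motivation of \cite{LCCX}, and it is the explanation given there for the success of oRGrad on solar data. The theory in that paper concerns a fixed tensor, for which initialization is a one-time cost. Under drift the learner cannot simply wait for $d^{m/2}$ observations, because the tensor they describe has disappeared by then. This raises the question studied here: \emph{how many observations per unit of change does an efficient learner need in order to lock on to a moving tensor, if it may watch for a long time?}

The natural guess is $d^{m/2}$, and we show that it is correct for drift with short memory. Many geophysical records, however, have correlations that decay as a power of the lag \cite{MW}. Such a process has faint components that move very slowly. A learner can find these in a long window and use them as a very weak warm start for slightly faster components. It can then repeat the step until it reaches the tensor of the current round. We determine when this succeeds, and we show that low-degree estimators fail whenever it does not.

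Streaming tensor decompositions have been used for subspace tracking \cite{MMG}. Qin and Chen \cite{QC} derive the tracking error of unconstrained stochastic gradient descent for a tensor with autoregressive drift. Tensor factor models for time series \cite{CYZ} keep the loadings fixed. Detectability thresholds under Markov drift have been studied for block models \cite{GZCMP}. None of these works addresses the $d^{m/2}$ barrier, and we know of no earlier cold-start guarantee below it for drifting factors. Two phenomena from other settings are related to ours. Spatial coupling lets an easy seed region propagate through a hard inference problem \cite{KRU,DJM}, and structured priors can remove computational gaps in spiked matrix models \cite{ALMKZ}. Here nothing is engineered: the process is stationary and centered, and the propagation runs across time scales.

\paragraph*{Our contributions}
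The learner receives $n$ observations per round, and the correlation of the factors at lag $h$ is of order $h^{-\alpha}$, where $\alpha=2-2H\in(0,1)$. Define
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
m/2, & \alpha\ge 1/2,\\[2pt]
1+\dfrac{(m-2)(m\alpha-1)}{2(m-1)\alpha-1}, & 1/m\le\alpha\le 1/2,\\[8pt]
1, & \alpha\le 1/m,
\end{cases}
\qquad\quad
\beta=\max\Big\{0,\ \frac12-\alpha,\ 1-m\alpha\Big\}.
\end{equation}

\begin{enumerate}[label=(\alph*)]
\item If $n$ exceeds $d^\gamma$ by a polylogarithmic factor, a polynomial-time algorithm tracks the tensor from a cold start (Theorem~\ref{thm:upper}). Only second moments of the observations are used. In particular, for $H\ge1-1/(2m)$, noisy tensor completion needs only $\tilde O(d)$ uniformly sampled entries per round.

\item In two Gaussian observation models, if $n\le d^{\gamma-\epsilon}$, polynomials of degree up to a small power of $d$ are asymptotically useless, even with $e^{\sqrt d}$ rounds of past and future data (Theorem~\ref{thm:lower}). With a warm start or unlimited computation, $\tilde O(d)$ observations per round suffice for every $H$ (Theorem~\ref{thm:warm}).

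\item For $d^\gamma\ll n\ll d^{m/2}$, the regret over $S$ rounds is
\[
\tilde O\big(n\min\{S,S_*\}+dS\big),\qquad S_*=(d^{m/2}/n)^{1/\beta}.
\]
In the two Gaussian models, the first term is necessary for low-degree predictors up to a factor $d^{o(1)}$, and the second is necessary for all predictors (Section~\ref{sec:regret}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\textbf{Method} & \textbf{Target} & \textbf{Start} & \textbf{Observations}\\\hline\hline
oRGrad \cite{LCCX} & fixed & warm & $\tilde O(d)$ in total\\
Spectral method in each round \cite{XY,LCCX} & drifting & cold & $\tilde O(d^{3/2})$ per round\\\hline
Algorithm~\ref{alg}, $H\le3/4$ & drifting & cold & $\tilde O(d^{3/2})$ per round\\
Algorithm~\ref{alg}, $H=4/5$ & drifting & cold & $\tilde O(d^{4/3})$ per round\\
Algorithm~\ref{alg}, $H\ge5/6$ & drifting & cold & $\tilde O(d)$ per round\\\hline
\end{tabular}
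\caption{Sample sizes for third-order tensors of constant rank.}
\end{table}

\section{Methodology}

\subsection{Background and notations}

Calligraphic letters denote tensors. The mode-$j$ matricization is $\M_j(\cdot)$ and the mode-$j$ product is $\times_j$. For matrices $V_1,\dots,V_m$ we write $V_{-j}=\bigotimes_{i\ne j}V_i$. The spectral norm is $\|\cdot\|$, the $r$-th singular value is $\sigma_r(\cdot)$, and $\SVD_r(\cdot)$ returns the top $r$ left singular vectors.

The order $m\ge3$, the rank $r$, the core $\C$ and the sequence $(\psi_l)$ below are fixed, and $d$ is sufficiently large. Positive constants $c,C$ may depend on these fixed quantities. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $d^{-\omega(1)}$. We take union bounds over polynomially many such events without comment.

\subsection{Low-rank tensor learning under drift}

Let $\C\in(\RR^r)^{\otimes m}$ have $\fro\C=1$, with every matricization of rank $r$. The target in round $s$ is
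\[
\T_s=\C\times_{j=1}^mU_{j,s},\qquad U_{j,s}=\sum_{l\ge0}\psi_l\,\Xi_{j,s-l}\in\RR^{d\times r}.
\]
The innovations $\Xi_{j,s}$, for $j\in[m]$ and $s\in\mathbb Z$, have independent $N(0,1/d)$ entries.

\begin{assumption}\label{as:drift}
We have $\sum_l\psi_l^2=1$. For some $\alpha\in(0,1)$ and all $l\ge0$,
\[
c(1+l)^{-(1+\alpha)/2}\le\psi_l\le C(1+l)^{-(1+\alpha)/2},\qquad |\psi_{l+1}-\psi_l|\le C\psi_l/(1+l).
\]
\end{assumption}

The standard example is fractionally integrated noise \cite{Hos} with Hurst index $H=1-\alpha/2$, for which $\psi_{l+1}/\psi_l=(l+H-1/2)/(l+1)$. Summing over $l$ shows that the correlation $\rho(h)=\sum_l\psi_l\psi_{l+|h|}$ satisfies
\begin{equation}\label{eq:rho}
\rho(h)\asymp(1+|h|)^{-\alpha},\qquad |\rho(h+1)-\rho(h)|\le C(1+|h|)^{-1-\alpha}.
\end{equation}
Note that $\EE\T_s=0$, $\EE\fro{\T_s}^2=1$ and $\EE\fro{\T_{s+1}-\T_s}^2=2-2\rho(1)^m$. A round is thus the time in which the target changes by a constant fraction of its size.

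Each round brings $n$ observations, one at a time. Given all the innovations, the observations are independent, and the law of each one in round $s$ depends only on $\T_s$.

\begin{assumption}\label{as:obs}
Observation $i$ of round $s$ provides a tensor $\G_{s,i}$ with $\EE[\G_{s,i}\mid\T_s]=\T_s$. For some $1\le\nu\le(\log d)^{C}$, w.o.p.\ over $\T_s$,
\[
\EE\big[\langle\G_{s,i},\A\rangle^2\mid\T_s\big]\le\nu\fro\A^2\quad\text{for all tensors }\A.
\]
\end{assumption}

Since $\fro{\T_s}\le\prod_j\|U_{j,s}\|$, we have $\fro{\T_s}^2\le2$ with probability at least $1-e^{-cd}$. Assumption~\ref{as:obs} therefore covers the following models.

\begin{example}[denoising]\label{ex:den}
We observe $\G=\T_s+\mathcal Z$, where $\mathcal Z$ has independent $N(0,1)$ entries. Here $\nu=3$.
\end{example}

\begin{example}[linear regression]\label{ex:reg}
We observe $\X$ with independent $N(0,1)$ entries and $Y=\langle\X,\T_s\rangle+\varepsilon$. Given $(\X,\T_s)$, the noise is centered with variance at most $\sigma^2=O(1)$. Take $\G=Y\X$ and $\nu=6+\sigma^2$. We call the model \emph{standardized} if $\varepsilon\sim N(0,\max\{1,3-\fro{\T_s}^2\})$, so that $Y$ has variance $3$ whenever $\fro{\T_s}^2\le2$.
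\end{example}

\begin{example}[noisy completion]
The tensor $\X$ is $d^{m/2}$ times a uniformly chosen standard basis tensor, and $Y$ is as in Example~\ref{ex:reg}. Take $\G=Y\X$. Every row of $U_{j,s}$ has norm at most $d^{-1/2}\log d$ w.o.p., so $\nu=\log^{2m}d+\sigma^2$ works.
\end{example}

Just before observation $i$ of round $s$, the learner outputs $\widehat\T_{s,i}$. Its regret over $S$ rounds is
\[
\Reg_S=\sum_{s=1}^S\sum_{i=1}^n\EE\fro{\widehat\T_{s,i}-\T_s}^2 .
\]
In regression and completion this is the excess squared prediction loss over an oracle that knows every $\T_s$. The zero predictor has regret $nS$.

\subsection{Power iteration on shrinking windows}

We replace sample means by Minsker's truncated mean \cite{Min}. For matrices $X_1,\dots,X_J$ and $v>0$, put
\[
\Mean_v(X_1,\dots,X_J)=\frac1{J\vartheta}\sum_{i=1}^J\varphi(\vartheta X_i),\qquad \vartheta=\frac{\log d}{\sqrt{Jv}},
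\]
where $\varphi(x)=\log(1+x+x^2/2)$ is applied to the singular values.

The algorithm uses a large constant integer $R\ge r$, a large constant $C_0$ and a small constant $\delta\le1/4$. Its window lengths are
\[
W_0=\Big\lceil\big(\nu d^{m/2}\log^3d\,/\,n\big)^{1/\beta}\Big\rceil,\qquad W_{k+1}=\lceil\delta W_k\rceil,
\]
with $W_0=1$ if $\alpha\ge1/2$. Window $k$ is $I_k=\{s_k,\dots,s_k+W_k-1\}$, where $s_0=1$ and $s_{k+1}=s_k+2W_k-1$. So $I_{k+1}$ begins $W_k$ rounds after the last round of $I_k$. Once $W_k=1$, the windows are consecutive single rounds.

\paragraph*{Online initialization}
Cut $I_0$ into blocks of $b$ rounds, where, with $q=W_0^{-\alpha}$,
\[
(b,p,\Lambda)=(1,1,q)\ \text{ if }\alpha\ge\tfrac1{2m-2},\qquad (b,p,\Lambda)=(W_0,q^m,q^m)\ \text{ otherwise}.
\]
Let $L=\lceil\log^3d\rceil$, and split the observations of each round into $2L$ groups of size $n'=\lfloor n/(2L)\rfloor$. For each block and each $l\in[L]$, let $A$ and $A'$ be the averages of $\M_j(\G_{s,i})$ over groups $2l-1$ and $2l$ of the rounds in that block. Let $\widehat N_j$ be the symmetric part of $\Mean_v$ of the $LW_0/b$ products $AA'^\top$, where
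\[
v=C_0(p\Lambda+\tau^2d^m),\qquad \tau=\nu/(bn').
\]
This is a time-averaged version of the second-moment method of \cite{XY}.

\begin{algorithm}[h]
\caption{Tracking from a cold start}\label{alg}
\begin{algorithmic}
\State $V_j\leftarrow$ the top $R$ eigenvectors of $\widehat N_j$, for $j\in[m]$;
\For{$k=0,1,2,\dots$}
\If{$k\ge1$ and $W_k=1$}
\State predict in the round $I_{k+1}$ by \eqref{eq:pred};
\EndIf
\State $\widehat M_j\leftarrow\Mean_{\nu dR^{m-1}}\big(\M_j(\G_{s,i})V_{-j}:\ s\in I_{k+1},\ i\in[n]\big)$, for $j\in[m]$;
\State $V_j\leftarrow\SVD_r(\widehat M_j)$, for $j\in[m]$;
\EndFor
\State In all other rounds predict zero. Restart from scratch every $4nW_0$ rounds.
\end{algorithmic}
\end{algorithm}

Within a round, let $\A$ be the average of $\G_{s,1},\dots,\G_{s,i-1}$ and let $P_j=\SVD_r(\M_j(\A)V_{-j})$. The prediction is
\begin{equation}\label{eq:pred}
\widehat\T_{s,i}=\A\times_{j=1}^m\Pi_j,\qquad \Pi_j=P_j(V_j^\top P_j)^{-1}V_j^\top .
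\end{equation}
It is replaced by zero if it is undefined or has Frobenius norm above $3$. The update of $V_j$ is a step of higher-order orthogonal iteration \cite{DDV}, and \eqref{eq:pred} is a reconstruction from sketches as in \cite{CC}. The new ingredient is the schedule. Shrinking the window corresponds to \emph{increasing} a step size, which is the reverse of the schedule that is optimal for a fixed tensor in \cite{LCCX}.

\section{Tracking from a Cold Start}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:drift} and \ref{as:obs} hold and $\nu d^{\gamma}(\log d)^{3+4/\alpha}\le n\le d^m$. There are constants $R,C_0,\delta,C$ such that Algorithm~\ref{alg} satisfies, for every $S\ge1$,
\[
\Reg_S\le n\min\{S,4W_0\}+C\nu\,Sd\log(n/d).
\]
Outside the first $4W_0$ rounds after each start, $\EE\fro{\widehat\T_{s,i}-\T_s}^2\le C\min\{1,\nu d/i\}$. The time per round is polynomial in $d$.
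\end{theorem}

The exponent $\gamma$ comes from two competing requirements. A window of length $W$ sees the part of each factor that is stable over $W$ rounds, and this part has squared norm of order $W^{-\alpha}$. Ignoring logarithms, the initialization and the power step work, respectively, when
\[
nW^{1/2-\alpha}\gtrsim d^{m/2}\qquad\text{and}\qquad nW^{1-m\alpha}\gtrsim d .
\]
For $\alpha\ge1/2$, a long window does not help the initialization. For $\alpha\le1/m$, the power step works at every scale once $n\gtrsim d$. In between, the first condition calls for a long window and the second for a short one, and $d^\gamma$ is the least $n$ for which some window meets both. The breakpoints are the values of $\alpha$ at which $\sum_h\rho(h)^2$ and $\sum_h\rho(h)^m$ begin to diverge. These are the classical boundaries between central and non-central limit theorems for Hermite ranks $2$ and $m$ \cite{DM,BrM}.

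\subsection{Warm start and exhaustive search}

The dependence on $H$ is due entirely to the cost of computing a start.

\begin{theorem}\label{thm:warm}
Suppose Assumptions~\ref{as:drift} and \ref{as:obs} hold, $\nu d\log^3d\le n\le d^m$, and $S\le d^{O(1)}$. Suppose that after round $1$ the learner holds a tensor $\widetilde\T$, determined by the innovations and data up to that round, with $\fro{\widetilde\T-\T_1}\le c_0$ w.o.p.\ for a small constant $c_0$. Then a polynomial-time learner achieves $\Reg_S\le2n+C\nu Sd\log(n/d)$. With unlimited computation, such a $\widetilde\T$ can be found from the data of round $1$.
\end{theorem}

\section{Computational Lower Bounds}

We use the low-degree framework for estimation of Schramm and Wein \cite{SW}. An estimator has \emph{degree $D$} if each of its entries is a polynomial of degree at most $D$ in the observed numbers. Its coefficients may depend on all the model parameters.

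\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{as:drift} holds, and consider denoising or standardized regression. Fix $\epsilon\in(0,1)$ and let $1\le D\le d^{\epsilon/(8m)}$. Assume one of the following:
\begin{enumerate}[label=(\roman*)]
\item $n\le d^{\gamma-\epsilon}$ and $S\le e^{\sqrt d}$;
\item $\alpha<1/2$ and $nS^\beta\le d^{m/2-\epsilon}$.
\end{enumerate}
Then there is $c>0$, depending also on $\epsilon$, such that for every $s\le S$ and every degree-$D$ estimator $\widehat\T$ based on all the data of rounds $1,\dots,S$,
\[
\EE\fro{\widehat\T-\T_s}^2\ge1-d^{-c}.
\]
\end{theorem}

The same proof gives (i) with $\gamma=m/2$ for any stationary Gaussian drift with $|\rho(h)|\le C(1+|h|)^{-3/2}$, such as a fixed ARMA process.

Two obstacles separate this result from its static counterparts \cite{KMW,FS}. First, the presence of a signal is easy to detect over a long horizon, so a testing argument cannot work. Second, for $\alpha<1/2$ the slowest components really can be learned below the threshold, so the proof must show that learning stalls at an intermediate scale. We reveal all components slower than this scale and expand the cumulants conditionally on them. The terms are indexed by graphs whose vertices are rounds. We bound them by a scale decomposition of the kind used for power counting in renormalization theory \cite{Hepp}. The extremal subgraphs turn out to be the two operations of Algorithm~\ref{alg}: a pair of observations contracted with each other, and one observation contracted with known directions.

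Low-degree bounds are evidence of computational hardness and do not prove it for all polynomial-time algorithms; see \cite{Wein}. Theorem~\ref{thm:lower} makes no claim about completion, or about regression without standardization.

\section{Optimal Regret}\label{sec:regret}

\begin{theorem}\label{thm:stat}
Under Assumption~\ref{as:drift}, in denoising and in standardized regression, every learner has $\Reg_S\ge cSd\log(1+n/d)$.
\end{theorem}

In these two models $\nu=O(1)$, so the second term in Theorem~\ref{thm:upper} is optimal up to a constant.

\paragraph*{The regret at all polynomial scales}
Let $n=\lceil d^a\rceil$ with $1<a<m/2$ and $a\ne\gamma$, and let $S\le d^{O(1)}$. Define
\[
\Reg^*=\begin{cases}nS,&a<\gamma,\\ n\min\big\{S,(d^{m/2}/n)^{1/\beta}\big\}+dS,&a>\gamma.\end{cases}
\]
The zero predictor in the first case, and Algorithm~\ref{alg} in the second, have regret $\tilde O(\Reg^*)$. Conversely, in the two Gaussian models, every learner whose predictions have degree $d^{o(1)}$ has regret at least $d^{-o(1)}\Reg^*$. For $a<\gamma$ this is Theorem~\ref{thm:lower}(i). For $a>\gamma$, apply Theorem~\ref{thm:lower}(ii) to the first $\min\{S,\lfloor(d^{m/2-\epsilon}/n)^{1/\beta}\rfloor\}$ rounds with $\epsilon$ arbitrarily small, and combine it with Theorem~\ref{thm:stat}. Thus the computational cost of a cold start is paid in every round below the threshold, and only during an initial period above it.

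\appendix

\section{Matrix Concentration Inequality}

\begin{lemma}[Corollary 3.1 of \cite{Min}]\label{lem:min}
Let $X_1,\dots,X_J$ be independent $d_1\times d_2$ matrices such that $\|J^{-1}\sum_i\EE X_iX_i^\top\|$ and $\|J^{-1}\sum_i\EE X_i^\top X_i\|$ are at most $v$. With probability at least $1-2(d_1+d_2)e^{-(\log^2d)/2}$,
\[
\Big\|\Mean_v(X_1,\dots,X_J)-J^{-1}\sum\nolimits_i\EE X_i\Big\|\le\sqrt{v/J}\,\log d .
\]
\end{lemma}

\section{Technical Lemmas}

For $\alpha\ge1/m$, put $\zeta=\alpha-\beta/(m-2)>0$. Direct calculation from \eqref{eq:gamma} gives
\begin{equation}\label{eq:zeta}
\gamma=\frac m2-\frac\beta{2\zeta};\qquad\text{if also }\alpha\le\frac12,\text{ then }\ \gamma=1+\frac{m\alpha-1}{2\zeta}\ \text{ and }\ \alpha\le2\zeta\le1 .
\end{equation}

\begin{lemma}\label{lem:par}
Under the conditions of Theorem~\ref{thm:upper}, for every $k$,
\begin{equation}\label{eq:par}
W_k^{-\alpha}\ge\frac{\log^3d}{d},\qquad nW_k^{1-m\alpha}\ge\nu d\log^3d .
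\end{equation}
Also $nW_0^\beta\ge\nu d^{m/2}\log^3d$. If $\alpha<1/(2m-2)$, then $W_0^{-\alpha}\ge d^{-1/2}\log d$.
\end{lemma}

\begin{proof}
The bound on $nW_0^\beta$ follows from the definition of $W_0$, or from $\gamma=m/2$ when $\alpha\ge1/2$. The other claims are immediate if $W_0=1$. Otherwise $0<\beta<1$ and $W_k\le W_0\le2d^{\chi}(\log d)^{-4/\alpha}$, where $\chi=(m/2-\gamma)/\beta$. Hence $W_k^{-\alpha}\ge\frac12d^{-\alpha\chi}\log^4d$.

If $\alpha\ge1/m$, then \eqref{eq:zeta} gives $\chi=1/(2\zeta)$, $\alpha\chi\le1$ and $(m\alpha-1)\chi=\gamma-1$, which imply \eqref{eq:par}. If $\alpha<1/m$, the second part of \eqref{eq:par} is immediate, and $\alpha\chi=(m-2)\alpha/(2\beta)$. This is at most $1$ because $(m-2)\alpha<1-2\alpha\le2\beta$. It is at most $1/2$ when $\alpha<1/(2m-2)$, because then $(m-2)\alpha<1-m\alpha=\beta$.
\end{proof}

Let $\mathcal F_k$ be generated by the innovations and data up to the last round of $I_k$. The \emph{forecast} of mode $j$ at stage $k$ is
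\[
F_{j,k}=\EE[U_{j,s_{k+1}}\mid\mathcal F_k]=\sum_{l\ge W_k}\psi_l\,\Xi_{j,s_{k+1}-l}.
\]
A matrix $V$ with orthonormal columns is \emph{$a$-aligned at stage $k$} in mode $j$ if $\sigma_r(V^\top F_{j,k})\ge aW_k^{-\alpha/2}$.

\begin{lemma}\label{lem:gauss}
Fix a mode and a stage $k$, and drop them from the notation. Suppose $q=W^{-\alpha}\ge d^{-1}\log^3d$. Let $\mathbf U=W^{-1/2}[U_s]_{s\in I_k}\in\RR^{d\times rW}$, let $\bar U=W^{-1}\sum_{s\in I_k}U_s$, and let $\bar P$ be the orthogonal projector onto the range of $\bar U$. The following hold w.o.p., with constants that do not depend on $R$ or $\delta$.
\begin{enumerate}[label=(\alph*)]
\item $\|U_s^\top U_t-\rho(s-t)I\|\le d^{-1/2}\log d$ for $s,t\in I_k$.
\item $\|F\|\le C\sqrt q$. For $s\in I_k$, $\|F^\top U_s-\rho_sI\|=o(q)$, where $\rho_s=\rho(s_{k+1}-s)\asymp q$.
\item $\|\mathbf U\|^2\le Cq$. If $\alpha<1/2$ or $W=1$, then $\sigma_{R+1}^2(\mathbf U)\le(CR^{-1/2}+o(1))q$.
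\item For a given $\mathcal F_k$-measurable $V$ with at most $R$ orthonormal columns, $\|V^\top(U_t-F)\|\le C\delta\sqrt q$ for all $t\in I_{k+1}$.
\item $\sigma_r(\bar U)\ge c\sqrt q$. There are constants $c_1,a_1>0$ such that every $V$ with orthonormal columns and $\|VV^\top-\bar P\|\le c_1$ is $a_1$-aligned.
\end{enumerate}
\end{lemma}

\begin{proof}
We use that a $d\times r$ matrix with independent $N(0,x/d)$ entries has norm at most $2\sqrt x$ w.o.p.

(a), (b). The entries of $F$ have variance $d^{-1}\sum_{l\ge W}\psi_l^2\le Cq/d$. For $s\in I_k$ we have $\EE F^\top U_s=\EE U_{s_{k+1}}^\top U_s=\rho_sI$ and $W\le s_{k+1}-s<2W$. Each entry of $U_s^\top U_t$ or $F^\top U_s$ is a sum of $d$ independent products of two Gaussians. Bernstein's inequality gives (a), and it bounds the deviation in (b) by $\sqrt{q/d}\,\log d=o(q)$.

(c). In distribution, $\mathbf U=d^{-1/2}Z\Sigma^{1/2}$, where $Z$ is standard Gaussian and $\Sigma=W^{-1}(\rho(s-t))_{s,t}\otimes I_r$. Chevet's inequality and Gaussian concentration show that, for any fixed $\Sigma'\succeq0$, w.o.p.
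\[
d^{-1/2}\|Z\Sigma'^{1/2}\|\le2\|\Sigma'\|^{1/2}+(\operatorname{tr}\Sigma'/d)^{1/2}.
\]
Here $\operatorname{tr}\Sigma=r$ and $\|\Sigma\|\le W^{-1}\sum_{|h|<W}\rho(h)\le Cq$, which proves the first claim. If $\alpha<1/2$ or $W=1$, then $\fro\Sigma^2\le rW^{-1}\sum_{|h|<W}\rho(h)^2\le Cq^2$, so $\sigma_{R+1}(\Sigma)\le Cq/\sqrt R$. Apply the display to $\Sigma$ with its top $R$ eigenvalues set to zero.

(d). Write $t=s_{k+1}+h$, so that $0\le h\le W_{k+1}-1\le\delta W$. Then
\[
U_t-F=\sum_{l\ge W}(\psi_{l+h}-\psi_l)\,\Xi_{s_{k+1}-l}+\sum_{l<W+h}\psi_l\,\Xi_{t-l}.
\]
The first sum has entries of variance at most $Cd^{-1}h^2\sum_{l\ge W}l^{-3-\alpha}\le C\delta^2q/d$. The second sum is independent of $\mathcal F_k$. Its product with $V^\top$ therefore has at most $Rr$ Gaussian entries of variance at most $1/d$, and has norm at most $d^{-1/2}\log d=o(\sqrt q)$.

(e). By (b), $\sigma_r(F^\top\bar U)\ge cq$. Also $F^\top\bar U=(\bar PF)^\top\bar U$, $\|F\|\le C\sqrt q$ and $\|\bar U\|\le\|\mathbf U\|\le C\sqrt q$. Hence $\sigma_r(\bar U)\ge c\sqrt q$ and $\sigma_r(\bar PF)\ge2a_1\sqrt q$ for a constant $a_1$. Finally, $\sigma_r(V^\top F)\ge\sigma_r(\bar PF)-c_1\|F\|$.
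\end{proof}

The last lemma is used for the lower bound. For an integer $W\ge1$, let
\[
\phi_W(h)=(1+|h|)^{-\alpha}\min\{1,W/(1+|h|)\}.
\]

\begin{lemma}[Power counting]\label{lem:count}
Let $G$ be a connected loopless multigraph on $\{0,\dots,k\}$ with degrees at most $m$. For a partition $\pi$ of the vertices into $|\pi|$ blocks, let $e(\pi)$ be the number of edges between different blocks. Put $\Delta(G)=\max_\pi\{|\pi|-1-2\alpha e(\pi)\}\in[0,k]$. Then, for any fixed $t_0$,
\[
\sum_{t_1,\dots,t_k\in\mathbb Z}\ \prod_{uv\in E(G)}\phi_W(t_u-t_v)^2\le(C\log 2W)^{m(k+1)}\,W^{\Delta(G)} .
\]
\end{lemma}

\begin{proof}
Let $h=\lceil\log_2W\rceil$. Give the edge $f=uv$ the scale $x_f=\lfloor\log_2(1+|t_u-t_v|)\rfloor$, and fix all the scales. The edge contributes at most $2^{-2\alpha x_f-2(x_f-h)_+}$. Choose a spanning tree of minimum total scale. At most $\prod_{f\in\text{tree}}2^{x_f+2}$ vectors $(t_1,\dots,t_k)$ have the given scales.

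For an integer $y\ge1$, let $N_y$ be the number of edges of scale at least $y$, and let $\pi_y$ be the partition into connected components of the remaining edges. By Kruskal's algorithm, the tree has exactly $|\pi_y|-1$ edges of scale at least $y$. Moreover $N_y\ge e(\pi_y)\ge|\pi_y|-1$. The total contribution of the given scales is therefore at most
\[
4^k\prod_{y=1}^{h}2^{|\pi_y|-1-2\alpha N_y}\prod_{y>h}2^{|\pi_y|-1-2N_y}
\le4^k\,2^{h\Delta(G)}\prod_{y>h}2^{-N_y}
\le8^k\,W^{\Delta(G)}\prod_f2^{-(x_f-h)_+}.
\]
Summing over the scales gives a factor $h+2$ for each edge.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

By stationarity it suffices to analyze the run that starts in round $1$. This run has polynomial length. Whenever we apply Lemma~\ref{lem:min} in a window, we condition on all the innovations and on the earlier data, and we work on the event that the bound in Assumption~\ref{as:obs} holds throughout the window.

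\medskip\noindent\textit{Step 1: The initialization is aligned.}
Fix $j$, and write $W=W_0$ and $F=F_{j,0}$. For each block let $T$ be the block average of $\M_j(\T_s)$, and let $N$ be the average of $TT^\top$ over the blocks. We claim that w.o.p., for all unit $z\in\RR^r$,
\begin{equation}\label{eq:N}
\fro T^2\le Cp,\quad\|N\|\le C\Lambda,\quad\sigma_{R+1}(N)\le(CR^{-1/2}+o(1))\Lambda,\quad z^\top F^\top NFz\ge c\Lambda q .
\end{equation}

Suppose first that $\alpha\ge1/(2m-2)$, so the blocks are single rounds. By Lemma~\ref{lem:gauss}(a), every $U_{i,s}$ has singular values $1+o(1)$. Since $\M_j(\C)$ has rank $r$, this gives $c\,\mathbf U\mathbf U^\top\preceq N\preceq C\,\mathbf U\mathbf U^\top$ and $\fro T^2\le2$. The second and third claims now follow from Lemma~\ref{lem:gauss}(c). The fourth follows from Lemma~\ref{lem:gauss}(b), which gives $\|\mathbf U^\top Fz\|^2\ge cq^2$.

Suppose next that $\alpha<1/(2m-2)$, so there is one block. By Lemmas~\ref{lem:par} and \ref{lem:gauss}(a),
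\[
|\langle\T_s,\T_t\rangle|\le\prod_i\|U_{i,s}^\top U_{i,t}\|\le(\rho(s-t)+q)^m\le C\rho(s-t)^m\qquad(s,t\in I_0).
\]
As $m\alpha<1$, averaging gives $\operatorname{tr}N=\fro T^2\le Cq^m$, which implies the first three claims. Let $F_{-j}=\bigotimes_{i\ne j}F_{i,0}$. By Lemma~\ref{lem:gauss}(b),
\[
F^\top TF_{-j}=\Big(W^{-1}\sum\nolimits_s\rho_s^m\Big)\M_j(\C)+o(q^m).
\]
Since $\|F_{-j}\|\le Cq^{(m-1)/2}$, we get $\|T^\top Fz\|^2\ge cq^{m+1}$. This proves \eqref{eq:N}.

We now bound the noise. The matrices $A,A'$ are independent, have mean $T$, and have covariance at most $\tau I$ when viewed as vectors. Thus $X=AA'^\top$ has mean $TT^\top$. Using $\EE A'^\top A'\preceq T^\top T+\tau dI$ and then averaging over $A$, we obtain
\[
\EE XX^\top=\EE X^\top X\preceq(\|T\|^2+\tau d)\,TT^\top+(\tau\fro T^2+\tau^2d^m)I .
\]
The average of these bounds has norm at most $C(p\Lambda+\tau d\Lambda+\tau p+\tau^2d^m)$. Since $p/d\le\Lambda\le p$, each of the two middle terms is at most $p\Lambda+\tau^2d^m$. So the value of $v$ in the initialization is valid for large $C_0$. Lemma~\ref{lem:min}, with $J=LW/b$, gives
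\[
\|\widehat N_j-N\|^2\le\frac{Cp\Lambda b}{W\log d}+\frac{C\nu^2d^m\log^5d}{n^2bW}\le\frac{C\Lambda^2}{\log d}.
\]
The last step uses $pb\le\Lambda W$ and $\Lambda^2bW=W^{2\beta}$, which hold in both cases, together with Lemma~\ref{lem:par}.

Let $x=Fz$, so that $\|x\|^2\le Cq$. Splitting $x$ along the top $R$ eigenvectors $V_j$ of $\widehat N_j$ and using Weyl's inequality,
\[
c\Lambda q\le x^\top\widehat N_jx+o(\Lambda q)\le C\Lambda\|V_j^\top x\|^2+(CR^{-1/2}+o(1))\Lambda q .
\]
Fix $R$ so large that the last term is at most $c\Lambda q/2$. Then $V_j$ is $a_0$-aligned at stage $0$ for a constant $a_0$ that does not depend on $\delta$. Put $a=\min\{a_0,a_1\}$.

\medskip\noindent\textit{Step 2: Alignment passes to the next window.}
Suppose the $\mathcal F_k$-measurable matrices $V_1,\dots,V_m$ are $a$-aligned at stage $k$. Write $W,q$ for stage $k$ and $W',q'$ for stage $k+1$. For $t\in I_{k+1}$ we have $\M_j(\T_t)V_{-j}=U_{j,t}B_t$. We compare $B_t$ with a matrix $B$ that does not depend on $t$:
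\[
B_t=\M_j(\C)\bigotimes_{i\ne j}U_{i,t}^\top V_i,\qquad B=\M_j(\C)\bigotimes_{i\ne j}F_{i,k}^\top V_i .
\]
Alignment and Lemma~\ref{lem:gauss}(b),(d) give
\[
\sigma_r(B)\ge ca^{m-1}q^{(m-1)/2},\qquad\|B_t-B\|\le C\delta q^{(m-1)/2}.
\]
Let $\bar U,\mathbf U,\bar P$ refer to mode $j$ and stage $k+1$. Then
\[
\Big\|\frac1{W'}\sum_{t\in I_{k+1}}U_{j,t}B_t-\bar UB\Big\|\le\|\mathbf U\|\max_t\|B_t-B\|\le C\delta\sqrt{q'q^{m-1}} .
\]
Each entry of $\M_j(\G_{t,i})V_{-j}$ is the inner product of $\G_{t,i}$ with a unit tensor. This matrix therefore has expected squared Frobenius norm at most $\nu dR^{m-1}$. By Lemma~\ref{lem:min}, the inequality $W'q'\ge\delta Wq$, and \eqref{eq:par},
\[
\Big\|\widehat M_j-\frac1{W'}\sum_tU_{j,t}B_t\Big\|^2\le\frac{\nu dR^{m-1}\log^2d}{nW'}\le\frac{R^{m-1}}{\delta\log d}\,q'q^{m-1}.
\]
By Lemma~\ref{lem:gauss}(e), $\bar UB$ has rank $r$ and $\sigma_r(\bar UB)\ge ca^{m-1}\sqrt{q'q^{m-1}}$. Wedin's theorem shows that $V_j'=\SVD_r(\widehat M_j)$ satisfies
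\[
\|V_j'V_j'^\top-\bar P\|\le C\delta a^{1-m}+o(1).
\]
Fix $\delta$ so small that this is at most $c_1$. Then $V_j'$ is $a_1$-aligned, hence $a$-aligned, at stage $k+1$. The constant does not deteriorate, so by induction alignment holds w.o.p.\ at every stage of the run.

\medskip\noindent\textit{Step 3: Prediction within a round.}
Let $k\ge1$, $W_k=1$ and $I_{k+1}=\{s\}$. By Step 2 and Lemma~\ref{lem:gauss}(a),(d), after decreasing $\delta$ if necessary, the following holds w.o.p.: $\sigma_r(V_j^\top U_{j,s})\ge a/2$ for all $j$, all singular values of every $U_{j,s}$ are $1+o(1)$, and the bound in Assumption~\ref{as:obs} holds. This event does not involve the data of round $s$. Condition on the innovations and the earlier data, and suppose that it occurs. For $i\ge2$, put
\[
\eta=\sum_j\fro{\M_j(\A-\T_s)V_{-j}},\qquad\text{so that}\quad\EE\eta^2\le C\nu d/i .
\]
Let $\Pi_j^*=U_{j,s}(V_j^\top U_{j,s})^{-1}V_j^\top$, which satisfies $\T_s\times_{j=1}^m\Pi_j^*=\T_s$. The matrix $\M_j(\T_s)V_{-j}$ has the same range as $U_{j,s}$, and its $r$-th singular value is at least a constant.

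Suppose $\eta$ is below a small constant. By Wedin's theorem, $P_j$ is within $C\eta$ of an orthonormal basis $P_j^*$ of that range. Since $\Pi_j^*=P_j^*(V_j^\top P_j^*)^{-1}V_j^\top$ and $\sigma_r(V_j^\top P_j^*)\ge a/4$, we get $\|(V_j^\top P_j)^{-1}\|\le C$ and $\|\Pi_j-\Pi_j^*\|\le C\eta$. Therefore
\[
\fro{\A\times_{j=1}^m\Pi_j-\T_s}\le C\fro{(\A-\T_s)\times_{j=1}^mV_j^\top}+C\sum_j\|\Pi_j-\Pi_j^*\|\le C\eta ,
\]
and the prediction is not replaced by zero. For any $\eta$ the error is at most $5$. Hence the error is always at most $C\min\{1,\eta\}$.

The complementary event contributes $d^{-\omega(1)}$ to the mean squared error, by the Cauchy--Schwarz inequality and $\fro{\widehat\T_{s,i}}\le3$. So $\EE\fro{\widehat\T_{s,i}-\T_s}^2\le C\min\{1,\nu d/i\}$, which also holds for $i=1$.

\medskip\noindent\textit{Step 4: Summing the losses.}
By Step 3, a prediction round costs at most $C\nu d\log(n/d)$. Since $W_{k+1}\le W_k/2$ whenever $W_k\ge2$, only the first $4W_0$ rounds of a run can fail to be prediction rounds, and each such round costs $n$. They contribute at most $n\min\{S,4W_0\}$ in the first run. There are at most $S/(4nW_0)$ later runs, in which they contribute at most $S$ in total. \qed

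\subsection{Proof of Theorem \ref{thm:warm}}

Run Algorithm~\ref{alg} without restarts, with $W_0=1$ and initial matrices $V_j=\SVD_r(\M_j(\widetilde\T))$. By Wedin's theorem and Lemma~\ref{lem:gauss}(a),(e), these are $a_1$-aligned if $c_0$ is small. Condition \eqref{eq:par} holds with $W_k=1$. Steps 2 and 3 above then give the regret bound.

For the last claim, let $\mathcal N$ be a $(1/d)$-net of the tensors with Tucker ranks at most $r$ and norm at most $2$, with $\log|\mathcal N|\le Cd\log d$. For each normalized difference $\A$ of two net points, estimate $\langle\T_1,\A\rangle$ by a median of means $y_\A$ with $Cd\log d$ groups. W.o.p.\ all these estimates have error at most $\eta=C\sqrt{\nu d\log d/n}=o(1)$. Let $\widetilde\T\in\mathcal N$ minimize $\max_\A|\langle\widetilde\T,\A\rangle-y_\A|$. At the net point nearest to $\T_1$, this criterion is at most $\eta+1/d$. Testing along its difference with $\widetilde\T$ gives $\fro{\widetilde\T-\T_1}\le2\eta+3/d$. \qed

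\subsection{Proof of Theorem \ref{thm:lower}}

Write $\|\widehat\T\|_2^2=\EE\fro{\widehat\T}^2$. It suffices to prove $|\EE\langle\widehat\T,\T_s\rangle|\le d^{-c}\|\widehat\T\|_2$, because expanding the square then gives a risk of at least $1-d^{-2c}$.

\medskip\noindent\textit{Step 1: A lower bound on the second moment.}
Temporarily give each observation $(t,i)$ its own parameter tensor $\theta_{t,i}$, and let $\theta$ be the vector of all their entries. We claim that there is a tensor-valued polynomial $g$ of degree at most $D$ such that, whenever every $\fro{\theta_{t,i}}^2\le2$,
\begin{equation}\label{eq:Q}
\EE_\theta\widehat\T=g(\theta),\qquad\EE_\theta\fro{\widehat\T}^2\ge Q(\theta):=\sum_{k=0}^D(8D)^{-2k}\fro{\nabla^kg(\theta)}^2 .
\end{equation}
For a polynomial $f$ of a Gaussian vector with covariance $\Sigma\succeq\lambda I$, the Hermite expansion gives
\begin{equation}\label{eq:herm}
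\EE f^2=\sum_k\frac1{k!}\fro{(\Sigma^{1/2})^{\otimes k}\,\EE\nabla^kf}^2\ge\sum_k\frac{\lambda^k}{k!}\fro{\EE\nabla^kf}^2 .
\end{equation}
In denoising, $\lambda=1$ and $\EE_\theta\nabla^k\widehat\T=\nabla^kg$, which proves \eqref{eq:Q}.

In standardized regression, $(\X_{t,i},Y_{t,i})$ is centered Gaussian with covariance $\left(\begin{smallmatrix}I&\theta_{t,i}\\\theta_{t,i}^\top&3\end{smallmatrix}\right)$, whose least eigenvalue is at least $2-\sqrt3>1/4$. Define $g$ for all $\theta$ by Wick's formula $\EE f=\exp(\frac12\sum_{a,b}\Sigma_{ab}\partial_a\partial_b)f\,|_{0}$. Differentiating $g$ in the entry $\omega$ of $\theta_{t,i}$ amounts to differentiating $\widehat\T$ in $[\X_{t,i}]_\omega$ and in $Y_{t,i}$. So the entries of $\nabla^kg$ are distinct entries of $\EE_\theta\nabla^{2k}\widehat\T$. Now \eqref{eq:herm} and $(2k)!\le(2D)^{2k}$ give \eqref{eq:Q}.

From here on set $\theta_{t,i}=\T_t$. The event $\Omega=\{\max_{t\le S}\fro{\T_t}^2\le2\}$ fails with probability at most $e^{-cd}$, since $S\le e^{\sqrt d}$ under both (i) and (ii). The variable $Q$ is a sum of squares of Gaussian polynomials $f$ of degree at most $mD$. By hypercontractivity, each satisfies
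\[
\EE f^2\mathbf 1_{\Omega^c}\le3^{mD}\,\PP(\Omega^c)^{1/2}\,\EE f^2\le\tfrac12\EE f^2 .
\]
Consequently
\begin{equation}\label{eq:red}
\EE\fro g^2\le\EE Q\le2\|\widehat\T\|_2^2,\qquad
|\EE\langle\widehat\T,\T_s\rangle-\EE\langle g,\T_s\rangle|\le e^{-cd}\|\widehat\T\|_2 .
\end{equation}
For the second bound, the two expectations agree on $\Omega$, and the Cauchy--Schwarz inequality applies on $\Omega^c$.

\medskip\noindent\textit{Step 2: Revealing the slow components.}
Under (i), let $W$ be an integer to be chosen in Step 4, and let $w(h)=W^{-2}(W-|h|)_+$. This is a probability mass function whose Fourier transform takes values in $[0,1]$. Hence $\rho_{\rm slow}=\rho*w$ and $\rho_{\rm fast}=\rho-\rho*w$ are both covariance functions. We may therefore realize $U_{j,t}=\mu_{j,t}+Z_{j,t}$, where the entries of $\mu$ and $Z$ are independent centered Gaussian processes with covariances $\rho_{\rm slow}/d$ and $\rho_{\rm fast}/d$. By \eqref{eq:rho},
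\begin{equation}\label{eq:split}
\rho_{\rm slow}(0)\le CW^{-\alpha},\qquad|\rho_{\rm fast}(h)|\le C\phi_W(h).
\end{equation}
Indeed, for $|h|\le2W$ we use $|\rho_{\rm fast}(h)|\le\rho(h)+\rho_{\rm slow}(0)$. For $|h|>2W$ we use $|\rho(h)-\rho(h-u)|\le CW|h|^{-1-\alpha}$ for $|u|<W$.

Under (ii), take $\mu=0$, $\rho_{\rm fast}=\rho$ and $W=S$. Then \eqref{eq:split} holds for all the lags $|h|<S$ that occur.

\medskip\noindent\textit{Step 3: Cumulant expansion.}
This step is a conditional form of the cumulant bound of \cite{SW}. For random variables with all moments and any polynomial $f$,
\[
\EE[xf(\theta)]=\sum_{k\ge0}\frac1{k!}\sum_{a_1,\dots,a_k}\kappa(x,\theta_{a_1},\dots,\theta_{a_k})\,\EE[\partial_{a_1}\cdots\partial_{a_k}f(\theta)],
\]
where $\kappa$ is the joint cumulant. For $f=e^{\langle z,\theta\rangle}$ this is the defining identity of cumulants as formal power series in $z$, and the polynomial case follows by comparing coefficients. Apply it conditionally on $\mu$ to each entry of $\T_s$ and $g$. The Cauchy--Schwarz and Jensen inequalities give
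\begin{equation}\label{eq:Gamma}
|\EE\langle g,\T_s\rangle|^2\le\Gamma\cdot\EE Q,\qquad\Gamma=\sum_{k=0}^D(64D^2n)^kK_k,
\end{equation}
where, with $t_0=s$,
\[
K_k=\sum_{t_1,\dots,t_k\in[S]}\ \sum_{\omega_0,\dots,\omega_k\in[d]^m}\EE\,\kappa\big([\T_{t_0}]_{\omega_0},\dots,[\T_{t_k}]_{\omega_k}\mid\mu\big)^2 .
\]

Expand each tensor entry over the $r^m$ entries of the core, which are at most $1$ in absolute value. We obtain cumulants of products of conditionally Gaussian variables. By the formula of Leonov and Shiryaev \cite{LS}, each is a sum over connected diagrams of the following kind. The vertices are $0,\dots,k$, and each vertex has one leg for each mode. Some legs of the same mode are paired into edges, and the others are free. An edge $uv$ contributes $\rho_{\rm fast}(t_u-t_v)/d$ if its legs have the same row and column indices, and zero otherwise. A free leg contributes the corresponding entry of $\mu$. The resulting graph $G$ has no loops. If it has $e$ edges and $\ell$ free legs, then $2e+\ell=m(k+1)$.

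There are at most $(r(k+1))^{m(k+1)}\le C^{k+1}D^{mk}$ terms. Square one term and sum over its row indices. Each edge then gives at most $C\phi_W(t_u-t_v)^2/d$, and each free leg gives the squared norm of a column of some $\mu_{j,t}$. Since $\ell\le d$, H\"older's inequality and $\EE(\chi_d^2/d)^\ell\le3^\ell$ bound the expected product over the free legs by $(CW^{-\alpha})^\ell$. Summing over the times with Lemma~\ref{lem:count},
\begin{equation}\label{eq:Kk}
K_k\le(C\log2W)^{m(k+1)}D^{2mk}\max_G\mathrm{wt}(G),\qquad\mathrm{wt}(G)=d^{-e}\,W^{\Delta(G)-\alpha\ell}.
\end{equation}

\medskip\noindent\textit{Step 4: Bounding the diagrams.}
We show that in every case, with $\log W=O(\log d)$,
\begin{equation}\label{eq:goal}
n^k\,\mathrm{wt}(G)\le2^{k+1}\,d^{-c}\,d^{-\epsilon k/2}.
\end{equation}
For a block $B$ of a partition $\pi$, let $\partial_B$ be the number of edges leaving $B$, and let $\ell_B$ be the number of free legs in $B$. Then
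\begin{equation}\label{eq:blocks}
|\pi|-1-2\alpha e(\pi)=-1+\sum_{B\in\pi}(1-\alpha\partial_B).
\end{equation}
The one-block partition gives zero. For any other partition, connectedness gives $\partial_B\ge1$ and $e(\pi)\ge|\pi|-1$.

\smallskip\noindent\textit{Case 1: condition (i) with $\alpha\ge1/m$.}
Put $y=\beta/(m-2)=\alpha-\zeta$. We claim that
\begin{equation}\label{eq:Delta}
\Delta(G)\le\beta(k+1)+y\ell .
\end{equation}
If $\alpha\ge1/2$, then $\Delta(G)=0$ and the claim holds. Otherwise $2\beta=1-2\alpha$. Since $\sum_B(\partial_B-2)\ge-2$ and $0<2\zeta\le1$, we have $-1\le\zeta\sum_B(\partial_B-2)$. So \eqref{eq:blocks} is at most
\[
\sum_B\big(1-\alpha\partial_B+\zeta(\partial_B-2)\big)=\sum_B\big(2\beta-y(\partial_B-2)\big).
\]
It remains to check that $2\beta-y(\partial_B-2)\le\beta|B|+y\ell_B$ for each block.
\begin{itemize}
\item If $|B|=1$, then $\ell_B=m-\partial_B$, and equality holds because $(m-2)y=\beta$.
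\item If $|B|\ge2$ and $\partial_B\ge2$, the left side is at most $2\beta$.
\item If $|B|\ge3$ and $\partial_B=1$, the left side is $2\beta+y\le3\beta$.
\item If $|B|=2$ and $\partial_B=1$, then $\ell_B\ge1$, because $\partial_B+\ell_B$ equals $2m$ minus twice the number of edges inside $B$.
\end{itemize}
This proves \eqref{eq:Delta}. Choose $W=\lceil d^{1/(2\zeta)}\rceil$. By \eqref{eq:Delta} and \eqref{eq:zeta},
\[
\mathrm{wt}(G)\le\big(d^{-m/2}W^\beta\big)^{k+1}\big(\sqrt d\,W^{-\zeta}\big)^\ell\le(2d^{-\gamma})^{k+1},
\]
which gives \eqref{eq:goal}.

\smallskip\noindent\textit{Case 2: condition (i) with $\alpha<1/m$.}
Here $n\le d^{1-\epsilon}$. Choose $W=\lceil d^{\epsilon/2}\rceil$. We have $\Delta(G)\le k$ and $e\ge k$, and $e=k$ forces $\ell\ge1$. Hence $\mathrm{wt}(G)\le(W/d)^k\max\{W^{-\alpha},1/d\}$, which gives \eqref{eq:goal}.

\smallskip\noindent\textit{Case 3: condition (ii).}
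Since $\mu=0$, only diagrams with $\ell=0$ contribute, so the edges of each mode form a perfect matching. A block of odd size is left by an edge of every mode, and a block of even size is left by an even number of edges. Thus $\partial_B\ge2$ in every partition with at least two blocks. A singleton has $1-\alpha\partial_B=1-m\alpha\le\beta$, and any larger block has $1-\alpha\partial_B\le1-2\alpha\le\beta|B|$. By \eqref{eq:blocks}, $\Delta(G)\le\max\{0,\beta(k+1)-1\}\le\beta k$. Therefore
\[
n^k\,\mathrm{wt}(G)\le d^{-m/2}\big(nS^\beta d^{-m/2}\big)^k,
\]
which gives \eqref{eq:goal}. Here $\log W=O(\log d)$ because $\beta>0$.

\medskip\noindent\textit{Step 5: Summing the series.}
Since $m\ge3$, we have $D^{2m+2}\le d^{\epsilon/3}$. By \eqref{eq:Kk} and \eqref{eq:goal},
\[
\Gamma\le Cd^{-c}\log^md\,\sum_{k\ge0}\big(Cd^{-\epsilon/6}\log^md\big)^k\le d^{-c/2}.
\]
Together with \eqref{eq:red} and \eqref{eq:Gamma}, this proves the theorem.

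For the short-memory remark after the theorem, take $\mu=0$, and use $\phi_W$ with $W=1$ and $\alpha=1/2$. Then $\ell=0$, $\Delta(G)=0$ and $\mathrm{wt}(G)=d^{-m(k+1)/2}$. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

Fix a round $s$, and reveal all the innovations except $\Xi=\Xi_{1,s}$. These innovations and the data of earlier rounds are independent of $\Xi$. The tensor $\T_s$ is an affine function of $\Xi$, with linear part $\Xi\mapsto\psi_0\,\C\times_1\Xi\times_{j=2}^mU_{j,s}$. W.o.p.\ over the revealed innovations, all $dr$ singular values of this map lie in $[c,C]$.

The Fisher information of one observation about $\T_s$ is $I$ in denoising. In standardized regression, with noise variance $\sigma^2(\T_s)\ge1$, it is
\[
\sigma^{-2}I+\tfrac12\sigma^{-4}(\nabla\sigma^2)(\nabla\sigma^2)^\top\preceq5I
\]
almost everywhere. The prior information of each entry of $\Xi$ is $d$. The van Trees inequality \cite{GL} bounds the Bayes risk of a coordinate from below by the reciprocal of its prior information plus its expected Fisher information. So any estimator of $\Xi$ from $i-1$ observations has risk at least $dr/(d+C(i-1))$. Inverting the affine map, the risk of $\widehat\T_{s,i}$ is at least a constant multiple of this. Summing over $i\le n$ and $s\le S$ proves the theorem. \qed

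\begin{thebibliography}{99}\small
\bibitem{ALMKZ} B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborov\'a. The spiked matrix model with generative priors. \emph{NeurIPS}, 2019.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BrM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.}, 1983.
\bibitem{CC} C. Caiafa and A. Cichocki. Stable, robust, and super fast reconstruction of tensors using multi-way projections. \emph{IEEE Trans. Signal Process.}, 2015.
\bibitem{CYZ} R. Chen, D. Yang and C.-H. Zhang. Factor models for high-dimensional tensor time series. \emph{J. Amer. Statist. Assoc.}, 2022.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. \emph{SIAM J. Matrix Anal. Appl.}, 2000.
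\bibitem{DM} R. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete}, 1979.
\bibitem{DJM} D. Donoho, A. Javanmard and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{FS} D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.
\bibitem{GZCMP} A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X}, 2016.
\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{Hepp} K. Hepp. Proof of the Bogoliubov--Parasiuk theorem on renormalization. \emph{Comm. Math. Phys.}, 1966.
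\bibitem{Hos} J. Hosking. Fractional differencing. \emph{Biometrika}, 1981.
\bibitem{KRU} S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{KMW} D. Kunisky, C. Moore and A. Wein. Tensor cumulants for statistical inference on invariant distributions. \emph{FOCS}, 2024.
\bibitem{LS} V. Leonov and A. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.}, 1959.
\bibitem{LCCX} J. Li, J.-F. Cai, Y. Chen and D. Xia. Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372, 2023.
\bibitem{LZ} Y. Luo and A. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. \emph{Ann. Statist.}, 2024.
\bibitem{MW} B. Mandelbrot and J. Wallis. Some long-run properties of geophysical records. \emph{Water Resources Research}, 1969.
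\bibitem{MMG} M. Mardani, G. Mateos and G. Giannakis. Subspace learning and imputation for streaming big data matrices and tensors. \emph{IEEE Trans. Signal Process.}, 2015.
\bibitem{Min} S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 2018. arXiv:1605.07129.
\bibitem{MR} A. Montanari and E. Richard. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem{QC} Z. Qin and Y. Chen. Structured adaptive tensor prediction for streaming data. arXiv:2606.10085, 2026.
\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{Wein} A. Wein. Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748, 2025.
\bibitem{XY} D. Xia and M. Yuan. On polynomial time methods for exact low-rank tensor completion. \emph{Found. Comput. Math.}, 2019.
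\bibitem{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 2018.
\end{thebibliography}

\end{document}
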